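# Stagnation of Alternating Projection with One or Two Coded Diffraction Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** One coded diffraction pattern determines a real object, and two determine a complex one. It has been suggested on numerical evidence that this uniqueness removes the stagnation of alternating projection (AP) and gives the true object a large basin of attraction. We show that this is false in general.

Take any $n$-pixel object of bounded dynamic range whose energy lies mostly in a small, fixed, central fraction of the field. Measure it with independent uniform phase masks and the standard oversampling. With probability tending to one, the parallel, serial, real-constrained and positivity-constrained versions of AP all stagnate from open sets of initial guesses with relative error below $r_n$, for any $r_n\gg 1/n$. The number of spurious local minima exceeds any prescribed power of $n$ if the energy is concentrated enough. For a small isolated particle at threefold oversampling it is at least $\exp(n^a)$. For one pattern without constraints it is superpolynomial for every object of bounded dynamic range.

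## 1. Introduction

In coherent diffractive imaging an object must be computed from the modulus of its Fourier transform. The oldest method for doing so is alternating projection [10, 8], and its best known defect is stagnation: the iterates settle at an image that does not fit the data [9].

A random mask changes the problem considerably. With probability one, a single coded pattern determines a real object and two coded patterns determine a complex object [6]. In this setting Chen, Fannjiang and Liu [5] proved local geometric convergence for three versions of AP, and they observed global convergence numerically. They attributed stagnation mainly to non-uniqueness rather than to non-convexity. They proposed that the true object has a sizeable basin of attraction, which their null initialization would reach. They regarded their own estimate of the basin as far too small, and listed a useful estimate as their first open problem.

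We show that no such estimate exists in general. Our goal is two-fold:

1. to prove that all the algorithms of [5] have many spurious attractors under the measurement schemes that guarantee uniqueness (Theorem 2.2, with companions in Theorems 2.3 and 2.4);
2. to show that these attractors capture initial guesses of relative error barely above $1/n$, the scale of the elementary lower bound for the basin (Remark 2.5).

The mechanism is as follows. Near certain dark detector pixels the diffracted field along a row resembles $\lambda w+i\beta$ with $\beta\ll\lambda$. The function $\lambda w-i\beta$ has the same modulus, and no continuous path joins the two without creating a residual of order $\beta$. One would expect the second pattern, or the real constraint, to penalize the flipped field heavily. We show that for concentrated objects this penalty can be cancelled almost entirely by a correction spread over the whole detector.

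### 1.1. Set-up

Let $m$ be odd, $n=m^2$ and $\mathcal M=\{s\in\mathbb Z^2:|s|_\infty\le (m-1)/2\}$. The detector is $\mathcal L=\mathbb Z_M^2$. Unless stated otherwise we use the standard oversampling $M=2m-1$. The masks $\mu_1,\mu_2$ have independent entries, uniform on the unit circle. For $x\in\mathbb C^{\mathcal M}$ put
$$(A_l^*x)(w)=\frac1M\sum_{s\in\mathcal M}\mu_l(s)x(s)e^{2\pi i s\cdot w/M},\qquad w\in\mathbb R^2 .$$
Sampled on $\mathcal L$, each $A_l^*$ is an isometry. For the true object $x_0$ write
$$Y_l=A_l^*x_0,\qquad b_l=|Y_l|,\qquad \omega_l=Y_l/|Y_l|.$$
We normalize $\|x_0\|=M$, so that $\mathbb E|Y_l(w)|^2=1$.

As in [5], the object lies in a constraint set $\mathcal X$, and there are two cases.

**One-pattern case:** $l=1$, and $\mathcal X=\mathbb R^n$ or $\mathbb R^n_+$.

**Two-pattern case:** $l=1,2$, and $\mathcal X=\mathbb C^n$.

Let $\mathcal F_l(x)=A_l(b_l\odot A_l^*x/|A_l^*x|)$, with any choice of phase where $A_l^*x$ vanishes. The parallel, serial and real-constrained AP maps are
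$$\text{PAP}=\tfrac12(\mathcal F_1+\mathcal F_2),\qquad \text{SAP}=\mathcal F_2\circ\mathcal F_1,\qquad \text{RAP}=[\mathcal F_1(\cdot)]_{\mathcal X},$$
where $[\cdot]_{\mathcal X}$ is the projection onto $\mathcal X$. A *fixed point* is a point that is fixed for some choice of the free phases. The residual and the error are
$$\varrho(x)=\Big(\sum_l\big\||A_l^*x|-b_l\big\|^2\Big)^{1/2},\qquad \operatorname{dist}(x,x_0)=\min_{|\alpha|=1}\|\alpha x-x_0\| .$$

**Proposition 1.1** (Uniqueness [6]; see also [5]). *Suppose the support of $x_0$ is not contained in a line. In both cases, almost surely, every $x\in\mathcal X$ with $\varrho(x)=0$ is a unimodular multiple of $x_0$.*

The *core* is the square $|s|_\infty\le\varepsilon m$. Let $\mathcal O(\varepsilon,K)$ be the set of normalized $x_0\in\mathcal X$ such that
$$K^{-1}\le|x_0(s)|\le K\quad(s\in\mathcal M),\qquad \sum_{|s|_\infty>\varepsilon m}|x_0(s)|^2\le\varepsilon\|x_0\|^2 .$$
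Here $\varepsilon$ and $K$ stay fixed as $n\to\infty$. These objects are deterministic, have full support, and may have arbitrary phases. A bright specimen on a dimmer background is one example. An image of bounded contrast under a focused Gaussian beam is another.

Limits are taken as $n\to\infty$. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants, which are absolute unless a dependence is indicated.

### 1.2. Other literature

The closest work is [5], together with [4], where the spectral gap used in [5] is shown to be positive. Further convergence results for AP are in [16]. For Gaussian measurements, Waldspurger [19] proved that $O(n)$ measurements and a suitable initialization suffice for AP. Guarantees for coded patterns such as [3, 11, 15, 2] use a logarithmic or polylogarithmic number of masks and concern other algorithms. Fannjiang and Zhang [7] showed that the attracting fixed points of certain Douglas–Rachford splittings are solutions. Our results show that AP lacks this property.

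For uncoded patterns, Fienup and Wackerman [9] observed the "stripes" mode of stagnation and related it to zeros of the Fourier transform. Tapered illumination was studied numerically in [18]. Barnett, Epstein, Greengard and Magland [1] explained ill-conditioning and slow convergence by non-transversality, and described the many directions that a single pattern fails to see when the support is loose. Failure of prior-free methods with one coded pattern is reported in [14]. We know of no earlier proof that spurious attractors exist with high probability under the schemes of Proposition 1.1.

Our flip is a local form of the one-dimensional zero-flipping ambiguity [13]. We call its sites dislocations, after [17].

Section 2 defines traps and states the theorems. Section 3 proves that dislocations create barriers, and Section 4 constructs the correction. Section 5 combines the two. The counting arguments are in Appendix A.

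## 2. Traps

**Proposition 2.1.** *The iterates of PAP, SAP or RAP from $x\in\mathcal X$ lie on a polygonal path in $\mathcal X$ that starts at $x$ and along which $\varrho\le3\varrho(x)$. Every accumulation point of the iterates is a fixed point.*

For PAP and RAP the last assertion is in [5], where the case of SAP was left open.

*Proof.* For vectors $y_l$ with $|y_l|=b_l$ put $d_l=\|y_l-A_l^*A_ly_l\|$. Then
$$f(x,y):=\sum_l\|A_l^*x-y_l\|^2=\sum_l\big(\|x-A_ly_l\|^2+d_l^2\big)\ge\varrho(x)^2, \tag{2.1}$$
with equality when $y_l$ has the phases of $A_l^*x$. PAP and RAP minimize $f$ alternately in $y$ and in $x\in\mathcal X$. Since $f$ is convex in $x$, we have $\varrho\le\varrho(x)$ on every segment between consecutive iterates.

SAP minimizes
$$E(y_1,y_2)=\|b_1\|^2+\|b_2\|^2-2\Re\langle A_1y_1,A_2y_2\rangle=\|A_1y_1-A_2y_2\|^2+d_1^2+d_2^2$$
alternately in $y_2$ and $y_1$, and its half-steps are the points $A_ly_l$. If both $y_l$ start with the phases of $A_l^*x$, then $E\le2\varrho(x)^2$ initially, and hence at all times. By (2.1), $\varrho^2\le E$ on the segment from $A_1y_1$ to $A_2y_2$. The first segment, from $x$ to $\mathcal F_1(x)$, has length at most $\varrho(x)$, and $\varrho$ is $\sqrt2$-Lipschitz. This proves the first assertion.

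In all three cases a continuous function of two blocks is minimized alternately, and its values decrease to a limit. At an accumulation point of the pairs, neither block can therefore be improved. This is the fixed point condition. ∎

A **trap** at level $\gamma$ is a nonempty, relatively open and closed subset of $\{x\in\mathcal X:\varrho(x)\le\gamma\}$ that contains no solution and is invariant under the global phase factors preserving $\mathcal X$. Its **bottom** is the part where $\varrho<\gamma/3$.

A trap is compact, and its bottom is open in $\mathcal X$. By Proposition 2.1, AP started in the bottom never leaves the trap and accumulates only at spurious fixed points. A trap with nonempty bottom also contains a local minimizer of $\varrho$ that is not a solution.

**Theorem 2.2** (PAP, SAP, RAP). *For every integer $p\ge3$ there is $\varepsilon>0$ such that the following holds for every $K$, with some $c=c(p,K)>0$. Let $x_0\in\mathcal O(\varepsilon,K)$, and suppose*
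$$nr_n\to\infty,\qquad \sqrt n\,r_n\to0 .$$
*In both the one-pattern and the two-pattern case, with high probability there are at least $c(nr_n)^{2p}$ disjoint traps at a common level $\gamma$ such that:*

1. *each trap contains a point $x$ with $\|x-x_0\|<r_n\|x_0\|$ and $\varrho(x)<\gamma/p$;*
2. *every point $x$ of each trap satisfies $\operatorname{dist}(x,x_0)\ge cr_n\|x_0\|$.*

*In particular, there are open sets of initial guesses with relative error below $r_n$ from which the relative error of PAP, SAP or RAP never falls below $cr_n$.*

Next consider one pattern with $\mathcal X=\mathbb C^n$. The AP map is then $\mathcal F_1$, and Proposition 2.1 applies with the same proof. This is also the classical uncoded problem for an object with random phases. The $z$-transform of $\mu_1\odot x_0$ is almost surely irreducible up to a monomial [6]. Hence, for full support, the only solutions up to phase are $x_0$ and its twin, whose diffracted field is $\overline{Y_1}$ [12].

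**Theorem 2.3** (No constraint). *For one pattern and $\mathcal X=\mathbb C^n$, Theorem 2.2 holds with $\varepsilon=1$ for every $p$. Thus every object of bounded dynamic range has superpolynomially many traps with nonempty bottom, with high probability.*

**Theorem 2.4** (Isolated particle). *Let $M=3m$ and $\varepsilon=n^{-1/8}$. Suppose that $x_0$ vanishes outside the core and that its moduli on the core are within a factor $K$ of one another. In the two-pattern case, and in the one-pattern case with $\mathcal X=\mathbb R^n$, with high probability there are at least $\exp(n^a)$ disjoint traps with nonempty bottom. Here $a>0$ is absolute.*

**Remark 2.5.** Let $r_*$ be the relative radius of the largest ball about $x_0$ on which PAP converges to a solution. For the objects of Theorem 2.2, $nr_*$ is bounded in probability.

Compare this with the elementary lower bound. Let $\lambda_2<1$ be the spectral gap parameter of [5], that is, the maximum of $(\frac12\sum_l\|\Im(\bar\omega_lA_l^*h)\|^2)^{1/2}$ over unit vectors $h$ real-orthogonal to $ix_0$. Let $b_{\min}$ be the smallest datum. If $\|h\|<b_{\min}$, then entrywise
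$$\Big|b_l\frac{Y_l+A_l^*h}{|Y_l+A_l^*h|}-Y_l\Big|\le\frac{|\Im(\bar\omega_lA_l^*h)|}{1-\|h\|/b_{\min}},$$
because $2\sin(\alpha/2)\le\tan\alpha$ on $[0,\pi/2)$. Hence $r_*\ge(1-\lambda_2)b_{\min}/\|x_0\|$. The samples of $Y_l$ have bounded density (Proposition 3.2), so $b_{\min}/\|x_0\|$ is at least of order $1/n$ in probability. The elementary bound is therefore sharp, apart from the factor $1-\lambda_2$.

## 3. Dislocations

Write $Y=Y_1$ and $\partial=\partial/\partial w_1$. For $j\in\mathcal L$ define the *current*
$$J_j(x)=\Im\big(\overline{\partial Z(j)}\,Z(j)\big),\qquad Z=A_1^*x .$$
It is continuous in $x$ and does not depend on the global phase.

Every $M$-periodic trigonometric polynomial $g$ of degree at most $m-1$ in one variable satisfies
$$|g'(0)|\le C\sum_{|k|<M/2}\kappa_k|g(k)|,\qquad |g''(0)|\le C\sum_{|k|<M/2}\frac{\kappa_k|g(k)|}{1+|k|},\tag{3.1}$$
with $\kappa_k=(1+|k|)^{-1}$. This follows by differentiating the interpolation kernel $\sin(\pi w)/(M\sin(\pi w/M))$. When $M=3m$ the frequencies of $g$ lie in $[-2\pi/3,2\pi/3]$, so a Schwartz interpolation kernel may be used. In that case we take $\kappa_k=(1+|k|)^{-3}$.

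Fix a sufficiently large absolute constant $C_1$. A site $j$ is a **dislocation** with parameters $(\theta,R,\lambda,\beta,\tau)$ if

- **(D1)** $|Y(j)-i\beta|\le\theta\beta$;
- **(D2)** $|\partial Y(j)-\lambda|\le\theta\lambda$;
- **(D3)** $|Y(j+k)|\ge\tau$ and $|\Im Y(j+k)|\le\theta|Y(j+k)|$ for $0<|k|_\infty\le R$;
- **(D4)** $\sum_{|k|<M/2}\kappa_k^2|Y(j+ke_1)|^2\le C_1\lambda^2$.

The next proposition is the barrier. It does not assume that $x$ is close to $x_0$.

**Proposition 3.1.** *There is an absolute $c_0>0$ with the following property. Let $j$ be a dislocation with $\theta\le c_0$ and $\beta\le c_0\lambda$.*

1. *If $\varrho(x)\le c_0\beta$, then $J_j(x)\ne0$.*
2. *If $\operatorname{dist}(x,x_0)\le c_0\beta$, then $J_j(x)>0$.*

*Proof.* Put $y(w)=Y(j+we_1)$, $z(w)=Z(j+we_1)$ and $r_k=|z(k)|-|y(k)|$. In part 1 we have $\|r\|\le c_0\beta$. The polynomial $g=|z|^2-|y|^2$ has degree at most $m-1$, and $g(k)=2|y(k)|r_k+r_k^2$. By (3.1), (D4) and Cauchy–Schwarz,
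$$|g'(0)|+|g''(0)|\le Cc_0\lambda\beta,\qquad |y''(0)|+|z''(0)|\le C\lambda .$$
Both $|y(0)|$ and $|z(0)|$ lie in $[\beta/2,2\beta]$. Since $(|z|^2)''=2|z'|^2+2\Re(\bar zz'')$, and likewise for $y$, we get
$$\big||z'(0)|^2-|y'(0)|^2\big|\le C\lambda\beta .$$
For small $c_0$ this gives $|z'(0)|\ge\lambda/2$, and so $|\overline{z'(0)}z(0)|\ge\lambda\beta/4$. On the other hand, (D1) and (D2) give
$$|\Re(\overline{z'(0)}z(0))|\le|\Re(\overline{y'(0)}y(0))|+\tfrac12|g'(0)|\le Cc_0\lambda\beta .$$
The imaginary part is therefore nonzero.

For part 2, adjust the global phase and use
$$|A_1^*h(j)|+|\partial A_1^*h(j)|\le C\|h\| .\tag{3.2}$$
This gives $Z(j)=i\beta(1+O(c_0))$ and $\partial Z(j)=\lambda(1+O(c_0))$. ∎

The next two propositions count dislocations. They are proved in Appendix A.

**Proposition 3.2.** *Fix $d$ and $\Lambda$. Let $S\subset\mathcal M$ have $n'\to\infty$ elements, and let $v_s\in\mathbb C^d$ satisfy $|v_s|\le\Lambda/\sqrt{n'}$ and $\sum_sv_sv_s^*\succeq\Lambda^{-1}I$. Put*
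$$Z_j=\sum_{s\in S}\mu_l(s)e^{2\pi is\cdot j/M}v_s,$$
*and let $G$ be the circular Gaussian vector with the same covariance. For large $n'$ the density of $Z_j$ is bounded in terms of $d$ and $\Lambda$. If the Borel sets $\mathcal B\subset\mathbb C^d$ have volume $|\mathcal B|=O(1)$ and $n'|\mathcal B|\to\infty$, then*
$$M^{-2}\#\{j:Z_j\in\mathcal B\}=\mathbb P(G\in\mathcal B)+o(|\mathcal B|)\quad\text{in probability.}$$

**Proposition 3.3.** *For all $\theta\in(0,1)$ and $R$ there is $\lambda\ge1$ with the following property. Let $x_0\in\mathcal O(1,K)$, $\beta\to0$ and $n\beta^2\to\infty$. With high probability there are at least $c(\theta,R,K)\,n\beta^2$ dislocations with parameters $(\theta,R,\lambda,\beta,1)$.*

## 4. Soft modes

We need a perturbation that changes $Y_1(j)$ by $i$ and, to first order, hardly changes the modulus at any other site of either pattern.

Let $B$ be the union of the two squares $|s\mp(m/4,0)|_\infty\le m/16$ in $\mathcal M$. Put
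$$v=\frac{M}{|B|}\mathbf 1_B,\qquad \varphi(k)=\frac1M\sum_sv(s)e^{2\pi is\cdot k/M}.$$
Then $\varphi$ is real, $\varphi(0)=1$, and $|\varphi(k)|\le C(1+|k_1|)^{-1}(1+|k_2|)^{-1}$ for $|k|_\infty<M/2$. Hence, with $R=\lceil C\theta^{-2}\rceil$,
$$\|\varphi\|\le C,\qquad \|\varphi\,\mathbf 1_{|k|_\infty>R}\|\le\theta .\tag{4.1}$$
From now on $R$ has this value.

A **soft mode** at $j$ is a vector $h$, real in the one-pattern case, such that
$$A_1^*h=i\varphi(\cdot-j)+V_1,\qquad A_2^*h=V_2,$$
where, for each measured pattern $l$,
$$\|\Re(\bar\omega_lV_l)\|\le\theta,\qquad\|V_l\mathbf 1_{b_l<\tau}\|\le\theta .\tag{4.2}$$

### 4.1. Reflections

A field $W$ leaves $b_l$ unchanged to first order when it is fixed by the reflection $W\mapsto-\omega_l^2\overline W$. We first replace $-\omega_l^2$ by a multiplier of small bandwidth that depends only on the mask over the core.

Fix an integer $N$ and a number $u\in(0,1)$, and put $\delta=1/(32N)$. Let $Y_l^c$ be the contribution of the core to $Y_l$, and let $\psi(y)=-y^2/\max(|y|,u)^2$. Define $\Omega_l$ as the Fejér mean of order $\lfloor\delta m\rfloor$ of $\psi(Y_l^c)$ on $\mathcal L$. Then $|\Omega_l|\le1$, and the Fourier coefficients $\widehat\Omega_l(s)$ vanish for $|s|_\infty>\delta m$.

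Let $\varepsilon'$ be the fraction of the energy of $x_0$ outside the core, and let $f_l(u)$ be the fraction of sites with $b_l<u$. We claim that
$$\eta_l:=M^{-2}\|\Omega_l+\omega_l^2\|^2\le C\Big(\frac{\varepsilon^2}{\delta^2u^2}+\frac{\varepsilon'}{u^2}+f_l(u)\Big).\tag{4.3}$$
Indeed, $\psi$ is $2/u$-Lipschitz, and the nearest-neighbour differences of $Y_l^c$ have mean square at most $C\varepsilon^2$. The Fejér multiplier differs from $1$ by at most $C\delta^{-1}\sum_{a=1,2}|e^{2\pi is_a/M}-1|$. So the first term bounds the mean square of $\Omega_l-\psi(Y_l^c)$. The second bounds that of $\psi(Y_l^c)-\psi(Y_l)$. Finally, $\psi(Y_l)=-\omega_l^2$ wherever $b_l\ge u$.

For each measured pattern define the antilinear contraction $T_lx=A_l(\Omega_l\overline{A_l^*x})$. Explicitly,
$$(T_lx)(s)=\overline{\mu_l(s)}\sum_{s'}\widehat\Omega_l(s+s')\,\overline{\mu_l(s')x(s')} .\tag{4.4}$$
In the one-pattern case put $T_2x=\bar x$. For a site $j$ define
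$$w_0(s)=i\,\overline{\mu_1(s)}\,v(s)e^{-2\pi is\cdot j/M},\qquad w_{2t+1}=T_2w_{2t},\qquad w_{2t}=T_1w_{2t-1},$$
up to $w_{2N-1}$. Note that $A_1^*w_0=i\varphi(\cdot-j)$ and $\|w_t\|\le C$.

Call a pair $(l,t)$ *active* if $l=1$ and $t$ is odd, or if $l=2$, $t$ is even and two patterns are measured.

Each $T_l$ enlarges a centrally symmetric support by at most $\delta m$. All the $w_t$ are therefore supported in $m/8\le|s|_\infty\le3m/8$. This region lies inside $\mathcal M$, and it avoids the core if $\varepsilon<1/8$. In particular, no truncation occurs in (4.4). So whenever $w_{t+1}=T_lw_t$ with $(l,t)$ active, and $W=A_l^*w_t$,
$$A_l^*(w_t+w_{t+1})=W+\Omega_l\overline W,\qquad \big|\Re\big(\bar\omega_l(W+\Omega_l\overline W)\big)\big|\le|\Omega_l+\omega_l^2|\,|W| .\tag{4.5}$$

Our candidate for a soft mode is the Cesàro sum
$$\begin{aligned}h_j&=\sum_{t=0}^{N-1}\Big(1-\frac tN\Big)(w_{2t}+w_{2t+1})\\&=w_0+\sum_{t=1}^{N-1}\Big(1-\frac tN\Big)(w_{2t-1}+w_{2t})+\frac1N\sum_{t=0}^{N-1}w_{2t+1}.\end{aligned}\tag{4.6}$$
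It satisfies $\|h_j\|\le CN$. The first line shows that $h_j$ is real in the one-pattern case. Apply (4.5) to the first line for $l=2$ and to the second line for $l=1$. This gives
$$\|\Re(\bar\omega_lV_l)\|\le\sum_t\|(\Omega_l+\omega_l^2)A_l^*w_t\|+\frac1N\Big\|\sum_{t=0}^{N-1}w_{2t+1}\Big\|,\qquad |V_l|\le3\sum_t|A_l^*w_t|,\tag{4.7}$$
where $\sum_t$ runs over the $t$ with $(l,t)$ active.

### 4.2. Delocalization

Condition on the masks over the core, and in the two-pattern case on all of $\mu_1$ as well. This fixes the $\Omega_l$. Let $\nu$ denote the remaining mask entries, and $\mathbb E'$ the expectation over them.

**Proposition 4.1.** *For all active $(l,t)$, all $k\in\mathcal L$, all $s\in\mathcal M$ and all $t'<2N$,*
$$\mathbb E'|A_l^*w_t(k)|^2\le\frac{CN}n,\qquad \mathbb E'|w_{t'}(s)|^2\le\frac{C_N}n,\qquad \mathbb E'\Big\|\sum_{t=0}^{N-1}w_{2t+1}\Big\|^2\le CN .$$

*Proof.* The key fact is that $\nu$ and $\bar\nu$ never occur in the same vector. By (4.4) and induction, the $w_t$ are homogeneous polynomials of the following types.

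| | $w_{2t}$ | $w_{2t+1}$ |
|---|---|---|
| two patterns | degree $2t$ in $\nu$ | degree $2t+2$ in $\bar\nu$ |
| one pattern | degree $2t+1$ in $\bar\nu$ | degree $2t+1$ in $\nu$ |

Polynomials of different degrees are orthogonal, which proves the third bound.

For an active pair, the vector $\mu_l\odot w_t$ or its conjugate has entries of the form $\nu(s)P_s(\nu)$, where $P_s$ is a polynomial in $\nu$ alone of degree less than $2N$. A given monomial can occur in $\nu(s)P_s$ only if it contains the variable $\nu(s)$, hence for at most $2N$ values of $s$. Monomials are orthonormal, so Cauchy–Schwarz gives
$$\mathbb E'\Big|\sum_sa_s\mu_l(s)w_t(s)\Big|^2\le2N\sum_s|a_s|^2\,\mathbb E'|w_t(s)|^2$$
for all coefficients $a_s$ that do not depend on $\nu$.

The choice $|a_s|=1/M$ yields the first bound. The second follows by induction from (4.4), since $\sum_s|\widehat\Omega_l(s)|^2\le1$ and $|w_0(s)|\le C/m$. ∎

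Dislocations are rare and may depend on $\nu$. For Theorem 2.2 we therefore need the construction to succeed at all sites at once.

**Proposition 4.2.** *For every $\theta>0$ there are $\varepsilon>0$ and $H$ with the following property. If $x_0\in\mathcal O(\varepsilon,K)$ and $\tau\to0$, then with high probability every site has a soft mode of norm at most $H$.*

*Proof.* We use two standard facts about independent uniform phases. The first is the Poincaré inequality $\operatorname{Var}\Phi\le\mathbb E|\nabla\Phi|^2$. The second is that a polynomial $P$ of degree at most $d$ in $\nu,\bar\nu$ satisfies $\|P\|_{L^q}\le C_{d,q}\|P\|_{L^2}$. This follows from hypercontractivity of the Poisson semigroup on the circle [20].

Fix $j$ and consider the polynomials
$$\Phi_{l,t}=n\|A_l^*w_t\|_4^4\quad((l,t)\text{ active}),\qquad\Phi_0=\Big\|\sum_{t=0}^{N-1}w_{2t+1}\Big\|^2 .$$
By Proposition 4.1 and hypercontractivity,
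$$\mathbb E'\Phi_{l,t}\le C_N,\qquad \mathbb E'\Phi_0\le CN,\qquad \mathbb E'D^4\le C_N/n,\quad\text{where }D=\max_t\|w_t\|_\infty .$$

Each $w_t$ and each $A_l^*w_t$ is obtained by composing contractions, of which $O(N)$ are multiplications by $\nu$ or $\bar\nu$. Each such multiplication acts on a vector with entries of modulus at most $D$. The differential with respect to the phases therefore has operator norm at most $CND$. It follows that
$$|\nabla\Phi_0|\le C_ND,\qquad|\nabla\Phi_{l,t}|\le C_ND\cdot n\|A_l^*w_t\|_6^3 .$$
The factor $n\|A_l^*w_t\|_6^3$ has fourth moment at most $C_N$. Hence each $\Phi$ has conditional variance at most $C_Nn^{-1/2}$. By hypercontractivity, its centred eighth moment is at most $C_Nn^{-2}$. A union bound shows that with high probability, for all $j$,
$$\|A_l^*w_t\|_4\le C_Nn^{-1/4},\qquad\Phi_0\le CN .$$

Hölder's inequality and (4.7) now give
$$\|\Re(\bar\omega_lV_l)\|\le C_N\eta_l^{1/4}+CN^{-1/2},\qquad\|V_l\mathbf 1_{b_l<\tau}\|\le C_Nf_l(\tau)^{1/4}.$$
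By Proposition 3.2, for fixed $u$ we have $f_l(u)\le2u^2$ with high probability. In particular $f_l(\tau)\to0$ in probability. Choose $N$ large, then $u$ small, and then $\varepsilon$ small in (4.3). None of these choices depends on $K$, and (4.2) follows. ∎

## 5. Stagnation

The following statement is deterministic.

**Proposition 5.1.** *There is an absolute $c_1>0$ with the following property. Let $\mathcal D$ be a set of dislocations with parameters $(\theta,R,\lambda,\beta,\tau)$. Suppose each $j\in\mathcal D$ has a soft mode $h_j$ of norm at most $H$, where $H\ge1$. Assume that*
$$p\ge3,\qquad p^3\theta\le c_1,\qquad\beta H^2\le\theta\min(\tau,\lambda).\tag{5.1}$$
*For $\sigma\subset\mathcal D$ with $|\sigma|=p$, put*
$$x_\sigma=x_0-2\beta\sum_{j\in\sigma}h_j .$$
*Then $\varrho(x_\sigma)<c_0\beta/p$. Moreover $J_j(x_\sigma)$ is negative for $j\in\sigma$ and positive for $j\in\mathcal D\setminus\sigma$.*

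*Proof.* Put $U_l=A_l^*(x_\sigma-x_0)$, so that $\|U_l\|\le2pH\beta$. At every dislocation $b_1\le2\beta<\tau$. By (D3), distinct dislocations are therefore more than $R$ apart. From (4.1), (4.2) and (3.2) we get, for $j\in\mathcal D$,
$$U_1(j)=-2i\beta\,\mathbf 1_\sigma(j)+O(p\theta\beta),\qquad\partial U_1(j)=O(p\theta\lambda).$$
Together with (D1) and (D2), this gives the stated signs. It also shows that the sites of $\sigma$ contribute at most $Cp^2\theta\beta$ to $\varrho(x_\sigma)$.

At the remaining sites of the first pattern, and at all sites of the second, we use
$$0\le|Y_l+U_l|-b_l-\Re(\bar\omega_lU_l)\le\min\Big(2|U_l|,\frac{|U_l|^2}{2b_l}\Big).$$

*The linear term.* By (D3) and (4.1), the function $\Re(\bar\omega_1\,i\varphi(\cdot-j))$ has norm at most $C\theta$ off the site $j$. With (4.2), the term $\Re(\bar\omega_lU_l)$ contributes at most $Cp\theta\beta$.

*The remainder where $b_l\ge\tau$.* Its norm is at most $\|U_l\|^2/\tau\le4p^2\theta\beta$.

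*The remainder where $b_l<\tau$.* In the first pattern these sites are more than $R$ away from $\sigma$, by (D3). Hence (4.1) and (4.2) bound this part by $Cp\theta\beta$.

Altogether $\varrho(x_\sigma)\le Cp^2\theta\beta$, which is less than $c_0\beta/p$ if $c_1$ is small. ∎

In the setting of Proposition 5.1, put $\gamma=c_0\beta$ and
$$\mathcal T_\sigma=\big\{x\in\mathcal X:\ \varrho(x)\le\gamma,\ \{j\in\mathcal D:J_j(x)<0\}=\sigma\big\}.$$
These sets are disjoint and phase invariant. By Proposition 3.1, they are relatively open and closed in the sublevel set, and all their points satisfy $\operatorname{dist}(x,x_0)>c_0\beta$. By Proposition 1.1, they almost surely contain no solution. So if the points $x_\sigma$ belong to $\mathcal X$, we obtain $\binom{|\mathcal D|}{p}$ disjoint traps, with $x_\sigma$ in the bottom of $\mathcal T_\sigma$.

### 5.1. Proof of Theorem 2.2

Put $\theta=c_1/p^3$. Take $\varepsilon$ and $H\ge1$ from Proposition 4.2, and $\lambda$ from Proposition 3.3. Set
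$$\beta=\frac{r_nM}{4pH},\qquad\tau=\sqrt\beta .$$
Then $\beta\to0$ and $n\beta^2\asymp(nr_n)^2\to\infty$, and (5.1) holds for large $n$. With high probability there are at least $c(nr_n)^2$ dislocations, and each has a soft mode.

We have $\|x_\sigma-x_0\|\le2pH\beta=r_n\|x_0\|/2$. In the one-pattern case $x_\sigma$ is real. If $x_0$ is positive then so is $x_\sigma$, because $x_0\ge1/K$ and $\|x_\sigma-x_0\|\to0$. The sets $\mathcal T_\sigma$ therefore have all the stated properties. ∎

### 5.2. Proof of Theorem 2.3

Without a constraint or a second pattern, $h_j=w_0$ is already a soft mode, with $V_1=0$. No condition on $\varepsilon$ is needed, and the preceding proof applies.

It remains to exclude the twin. Conjugating the diffracted field reverses every current, so the twin has $J_j<0$ on all of $\mathcal D$. Since $|\mathcal D|>p$, it belongs to none of the sets $\mathcal T_\sigma$. ∎

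### 5.3. Proof of Theorem 2.4

Proposition 1.1 remains valid, since the data still determine the autocorrelations. In the probability estimates below, constants may depend on $K$. Put
$$\theta=n^{-1/1000},\quad N=\lceil\theta^{-3}\rceil,\quad\lambda=\varepsilon,\quad\beta=\theta^{20}\varepsilon,\quad\tau=\frac{\varepsilon}{4R},\quad u=\sqrt\varepsilon .$$

*Dislocations.* Apply Proposition 3.2 to $Z_j=(Y(j),\nabla Y(j)/\varepsilon)$, with $n'\asymp\varepsilon^2n$, and to the set $\mathcal B$ defined by
$$|Y(j)-i\beta|\le\theta\beta,\qquad|\nabla Y(j)/\varepsilon-(1,\sqrt2)|\le\theta^7 .\tag{5.2}$$
The covariance is bounded below because $1,s_1,s_2$ are linearly independent on a square. We have $|\mathcal B|\asymp\varepsilon^2\theta^{70}$, so $n'|\mathcal B|\to\infty$. With high probability, at least $cn\varepsilon^2\theta^{70}\ge\sqrt n$ sites satisfy (5.2).

By Hoeffding's inequality and a net, with high probability all second derivatives of $Y$ are at most $\varepsilon^2\log n$ everywhere. At a site satisfying (5.2), Taylor's formula then gives
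$$Y(j+k)=\varepsilon(k_1+\sqrt2k_2)+O\big(\beta+\varepsilon\theta^7|k|+\varepsilon^2|k|^2\log n\big).$$
For $0<|k|_\infty\le R$ we have $|k_1+\sqrt2k_2|\ge1/(3R)$, while the error term is $o(\theta\varepsilon/R)$. This proves (D3). The same formula gives $|Y(j+ke_1)|\le C\varepsilon(1+k^2)$ with an absolute constant, which implies (D4) for $\kappa_k=(1+|k|)^{-3}$. So all these sites are dislocations.

*Soft modes.* The samples of $Y_l$ have bounded density, so $f_l(u)\le\sqrt\varepsilon$ with high probability, by Markov's inequality. Here $\varepsilon'=0$, and (4.3) gives $\eta_l\le C\sqrt\varepsilon$.

The fields $Y_l$ now do not depend on $\nu$. Since $\tau\le u$, Proposition 4.1 and (4.7) give
$$\mathbb E'\|\Re(\bar\omega_lV_l)\|^2+\mathbb E'\|V_l\mathbf 1_{b_l<\tau}\|^2\le CN^3\sqrt\varepsilon+C/N\le C\theta^3 .$$
Thus each dislocation violates (4.2) with conditional probability at most $C\theta$. With high probability, at least half of them have soft modes of norm at most $H=CN$.

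*Conclusion.* Condition (5.1) holds with $p=\lfloor(c_1/\theta)^{1/3}\rfloor$. There are at least $2p$ dislocations with soft modes, and hence at least $2^p$ traps. This proves the theorem for any $a<1/3000$. ∎

## 6. Conclusion and discussion

Uniqueness does not prevent AP from stagnating. This is so for all three algorithms of [5], and even under the positivity constraint. For the objects of Theorem 2.2, no accuracy guarantee coarser than order $1/n$ for an initialization can by itself imply that AP converges to the true object.

The obstruction belongs to the residual $\varrho$ and not to a particular iteration. By Theorem 2.2, it affects every method whose iterates can be joined by a path on which $\varrho$ stays below $p$ times its initial value. Methods without such a descent property, such as those of [7], are not covered.

The results have three limitations. First, we do not decide whether AP succeeds from the null vector itself, or from a typical random start. We prove only that the failing starts contain open sets very close to the solution. Second, the error that we prove to persist is small, of relative size $o(n^{-1/2})$. Flipping a positive fraction of all dislocations should give traps at constant relative distance, but that would require a localized form of the barrier argument. Third, the constants are poor. Dislocations are rare, and Theorem 2.2 needs a high contrast, so there is no conflict with the experiments of [5].

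Whether evenly illuminated objects have a basin of dimension-free radius with two patterns is not settled here. If they do, the size of the basin undergoes a transition as the energy of the object concentrates.

## Appendix A. Proofs of Propositions 3.2 and 3.3

### A.1. Proof of Proposition 3.2

Constants here depend on $d$ and $\Lambda$. The characteristic function of $Z_j$ is $\prod_s\mathsf J_0(|\langle\zeta,v_s\rangle|)$, where $\mathsf J_0$ is the Bessel function. For fixed $\zeta$ it differs from the characteristic function of $G$ by $o(1)$.

The hypotheses imply that, for each $\zeta$, at least $cn'$ indices satisfy $|\langle\zeta,v_s\rangle|\ge c|\zeta|/\sqrt{n'}$. Since $|\mathsf J_0(t)|\le(1+t^2)^{-c}$, the modulus of the product is at most
$$(1+c|\zeta|^2/n')^{-cn'}\le(1+c'|\zeta|^2)^{-d-1}$$
for large $n'$. By Fourier inversion and dominated convergence, the densities of $Z_j$ and $G$ differ uniformly by $o(1)$. This proves the density bound and gives the expectation of the count.

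By Parseval's identity,
$$\sum_{j'}\|\mathbb EZ_jZ_{j'}^*\|_F^2=M^2\sum_s|v_s|^4\le CM^2/n' .$$
Fix a small $\eta>0$. For all but $CM^2/(n'\eta^2)$ sites $j'$, the cross-covariance has norm at most $\eta$. For those sites the preceding argument applies to the pair $(Z_j,Z_{j'})$. Its density is then within $O(\eta)+o(1)$ of the product of the marginal densities. For the exceptional sites, bound the joint probability by $C|\mathcal B|$. The variance of the normalized count is therefore at most
$$\Big(O(\eta)+o(1)+\frac{C}{\eta^2n'|\mathcal B|}\Big)|\mathcal B|^2 .$$
Let $n'\to\infty$ and then $\eta\to0$. ∎

### A.2. Proof of Proposition 3.3

Fix a positive even Schwartz function $\chi$ on $\mathbb R^2$ with $\chi(0)=1$ and spectrum in $[-1,1]^2$. One is obtained by convolving the square of a real, even, band-limited Schwartz function with a Gaussian. Put
$$\Psi(w)=(w_1+\sqrt2w_2)\chi(w).$$
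Then $\Psi$ is real and odd, $\partial\Psi(0)=1$, and $\Psi(k)\ne0$ for $k\in\mathbb Z^2\setminus\{0\}$. Its periodization is
$$\Psi_M(w)=\sum_{k\in\mathbb Z^2}\Psi(w+Mk)=M^{-2}\sum_{s\in\mathcal M}\widehat\Psi(2\pi s/M)e^{2\pi is\cdot w/M},$$
and $\Psi_M(0)=0$.

*Step 1: the Gaussian field.* Let $X$ be defined like $Y$, with the mask replaced by independent standard complex Gaussians $g_s$. The field $X^\circ=X-\mathbb E[X\mid X(0)]$ is independent of $X(0)$. Put
$$Q(f)=|\partial f(0)|^2+\sum_{|k|_\infty\le R}|f(k)|^2+\sum_{|k|<M/2}\kappa_k^2|f(ke_1)|^2 .$$
By Markov's inequality, $Q(X^\circ)\le CR^2$ with probability at least $1/2$.

Shift each $g_s$ by $\lambda\widehat\Psi(2\pi s/M)/(Mx_0(s))$. This adds $\lambda\Psi_M$ to $X^\circ$, and the shift has Euclidean norm at most $CK\lambda$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P\big(Q(X^\circ-\lambda\Psi_M)\le CR^2\big)\ge\tfrac14e^{-CK^2\lambda^2}.$$
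Independently of this event, $X(0)$ satisfies (D1) with probability at least $\theta^2\beta^2/2$.

Choose $\lambda$ large in terms of $\theta$ and $R$. On the intersection of the two events, for large $n$, the field $X$ satisfies (D1)–(D3) at $j=0$. It also satisfies (D4) with $C_1-1$ in place of $C_1$, and $|X(k)|\le C\lambda$ for $|k|_\infty\le R$. This intersection has probability at least $c_2\beta^2$, where $c_2=c_2(\theta,R,K)>0$.

*Step 2: phase masks.* Fix $L\ge R$. Let $Z_j$ list $\partial Y(j)$ and the values of $Y$ at the distinct points $j+k$ with $|k|_\infty\le R$ and $j+ke_1$ with $|k|\le L$. The covariance of $Z_j$ is bounded below for large $n$. This is because $|x_0|\ge1/K$, and the functions $\xi_1$ and $e^{i\xi\cdot k}$ are linearly independent on a square.

The conditions of Step 1, with the sum in (D4) truncated at $|k|\le L$, define a set $\mathcal B$ of volume $\asymp\beta^2$. Its Gaussian measure is at least $c_2\beta^2$. By Proposition 3.2, with high probability at least $c_2M^2\beta^2/2$ sites have $Z_j\in\mathcal B$.

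*Step 3: the tail of (D4).* Split the pixels into two nearly equal halves and write $Y=Y'+Y''$ accordingly. The two fields are independent, and $Y'(j)$ and $Y''(j)$ have densities bounded by $C_K$. Using $|Y|^2\le2|Y'|^2+2|Y''|^2$ and conditioning on one half at a time, we obtain
$$\mathbb E\big[\mathbf 1_{|Y(j)|\le2\beta}\,|Y(j+ke_1)|^2\big]\le C_K\beta^2\qquad\text{for all }k .$$
So the expected number of sites with
$$|Y(j)|\le2\beta,\qquad\sum_{L<|k|<M/2}\kappa_k^2|Y(j+ke_1)|^2>1$$
is at most $C_KM^2\beta^2/L$. This number exceeds $c_2M^2\beta^2/4$ with probability at most $4C_K/(c_2L)$.

All the other sites found in Step 2 are dislocations. Since $c_2$ does not depend on $L$, we may let $n\to\infty$ and then $L\to\infty$. ∎
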